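# When Looking Means Joining: Optimal Buffers and Peak Queues under Customer Reports, up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsourcing platform sees a queue only through a customer who is sent to join it, so checking on a stalled server makes its queue longer. We determine how much waiting room this restriction costs. We consider identical first-come-first-served servers whose service times are unbounded and satisfy a tail-regularity condition. Let $L(x)$ be the number of iterations of the reciprocal service-time tail needed to reach $x$. It equals $\log^* x+O(1)$ for exponential, geometric and truncated normal service, and $\log_\beta\ln x+O(1)$ for Pareto service of index $\beta>1$. At any fixed positive throughput below capacity, we prove that the smallest buffer achieving blocking rate $\varepsilon$ is $L(1/\varepsilon)+O(1)$. For $N$ servers with Poisson arrivals at a fixed subcritical load, the smallest achievable peak queue over a window of length $N$ is $L(N)+O(1)$ with high probability. Both lower bounds cover all policies, and explicit age thresholds attain them. With exponential service the optimal peak is thus $\log^*N+O(1)$ without any probing, against order $\ln\ln N$ for the power of two choices. In this case, disclosing the reports to myopic customers gives a peak of at least $(2-o(1))\sqrt{\ln N}$. If the platform instead only recommends a server, then for large $N$, selfish customers with long-run beliefs attain $\log^*N+O(1)$ without payments.

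## I. Introduction

Waiting-time apps for restaurants, theme parks and airports replace sensors with reports from their users. Li, Duan and Shroff [1] model such a platform by the last reported queue length and its age of information (AoI). They study threshold policies, the inefficiency of myopic customers, and side payments. Their benchmark is a planner who also relies on customer reports, so it does not measure what is lost by giving up the sensors. Wang and Hu [2] study user-generated queue information from an equilibrium viewpoint.

Related control problems have been studied for their structure. Lin and Ross [3] and Honhon and Seshadri [4] consider a gatekeeper who learns only of lost customers. Mahes et al. [5] use dynamic programming to set each appointment from the state seen at the previous arrival. Closest to our information model, Chadaga and Modiano [6] study a dispatcher who learns only the backlog of the server it selects, and they obtain threshold optimality and indexability results. In their model the number of jobs delivered adapts to the backlog found, so a visit never causes overflow. To our knowledge, none of these works determines how overflow scales with buffer size when each observation adds a customer.

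Scaling laws are known when observing is separate from joining. Probing $d\ge2$ random servers per arrival gives doubly exponential queue tails for exponential service [7], [8], and a maximum queue of $\log_d\ln N+O(1)$ [9]. For power-law service of index $\beta$, Bramson, Lu and Prabhakar [10] show under an independence ansatz that the tail is doubly exponential if $\beta>d/(d-1)$, but only polynomial if $\beta<d/(d-1)$. Combining probes with memory can keep queues bounded in the many-server limit [11], or enforce a strict queue limit [12]. All these schemes can look at a long queue and then leave it alone.

We therefore ask: *how much waiting room is needed when the only way to look at a queue is to join it?* There are two technical challenges.

- The first is that *the platform may ignore a suspicious server for arbitrarily long*. A lower bound must limit such neglect for every history-dependent policy, including policies that couple all servers. We do so through the visits a server would receive if one of its customers never finished.
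- The second is that *an optimal policy does ignore some servers for extremely long*. We must show that these rare closures cost little throughput and almost never leave an arrival without an open server.

Our contributions, all under the tail condition of Assumption 1, are as follows.

- *The optimal buffer.* At any fixed positive throughput below capacity, blocking rate $\varepsilon$ requires, and is achieved by, a buffer of $L(1/\varepsilon)+O(1)$ (Theorem 1). For exponential service, the best blocking rate is the reciprocal of a tower of exponentials whose height is the buffer size plus $O(1)$.
- *The optimal peak queue.* With $N$ servers, Poisson arrivals at fixed subcritical load and no customer turned away, the optimal peak over a window of length $N$ is $L(N)+O(1)$ (Theorem 2). This is $\log^*N+O(1)$ for exponential service, and $O(\ln\ln N)$ for every Pareto index $\beta>1$. No independence ansatz is used.
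- *Implementation without payments.* In the same setting with exponential service, full disclosure to myopic customers gives a peak of at least $(2-o(1))\sqrt{\ln N}$ (Proposition 1). For large $N$, our policy is obeyed by selfish customers who see only its recommendation and hold long-run beliefs (Theorem 3).

Sections II and III give the model and the objectives. Section IV establishes the two scaling laws, and Section V treats selfish customers. Section VI gives a numerical example, and Section VII concludes. Proofs are in the appendices.

## II. System Model

There are $N$ variable servers, initially empty, and a reliable server that accepts everyone. Each variable server works first-come-first-served (FCFS), never idles while occupied, and holds at most $K+1$ customers. Its queue length $Q_i(t)$ includes the customer in service. Service times are i.i.d. copies of $S>0$, independent of arrivals, with $\mathbb E S=1$ and $\bar F(x)=\Pr(S>x)$.

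Customers arrive at rate $\Lambda$, either as a Poisson process or, as in [1], one per slot of length $1/\Lambda$. Customer $n$ arrives at time $\tau_n$ and has service time $S_n$. If a departure and an arrival coincide, the departure comes first.

### A. Learning from Customer Reports

A customer sent to a variable server *visits* it. A visitor who finds $\tilde k\le K$ customers is *admitted*. A visitor who finds $\tilde k=K+1$ is *blocked* and goes to the reliable server. In both cases the visitor reports
$$k=\min\{\tilde k+1,K+1\}.$$
The AoI $\alpha$ of a server is the time since its last visit.

A *policy* chooses a server for each arrival using the arrival times so far, its past decisions, the past reports and an independent random seed. It observes neither service times nor departures. This is the information model of [1]. Unlike [1], we do not discount over time, and a blocked customer does not try a second variable server.

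### B. Service-Time Model

**Assumption 1.** $\bar F(x)>0$ for all $x$, and there are $\gamma>1$ and $C_0\ge1$ such that
$$\bar F(ux)\le C_0u^{-\gamma}\bar F(x)\qquad\text{for all }u,x\ge1.\tag{1}$$

This assumption is in force throughout. It holds whenever $\bar F$ is positive and log-concave, since then $\bar F(ux)\le\bar F(x)\bar F(u-1)$ and $\bar F$ decays at least exponentially. It also holds for geometric, Weibull and lognormal laws, and for Pareto laws with finite mean.

Put $\Phi=1/\bar F$. Markov's inequality gives $\Phi(x)\ge x$, and (1) gives $\Phi(x)\ge x^\gamma/C_0$ for $x\ge1$. Fix $r\in(1,\gamma)$, so that $\mathbb ES^r<\infty$. Fix $y_0\ge2$ such that $\Phi(x)\ge x^r\ge2x$ for all $x\ge y_0$.

**Definition 1 (Tail depth).** Let $y_{j+1}=\Phi(y_j)$ and $L(x)=\min\{j\ge0:y_j\ge x\}$.

A different choice of $y_0$ changes $L$ by a bounded amount. Since $y_{j+i}\ge y_j^{r^i}$,
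$$L(x^d)\le L(x)+\lceil\log_r d\rceil\qquad(x,d\ge1).\tag{2}$$
Table I gives examples. There $\log^*x$ is the number of logarithms needed to bring $x$ to at most $1$.

**Table I. Tail depth of common service laws**

| Service law | Recursion | $L(x)$ up to $O(1)$ |
|---|---|---|
| Exponential, geometric, truncated normal, Weibull | $\ln y_{j+1}=y_j^{\Theta(1)}$ | $\log^*x$ |
| Lognormal | $\ln y_{j+1}=\Theta(\ln^2y_j)$ | $\log_2\ln\ln x$ |
| Pareto of index $\beta>1$ | $\ln y_{j+1}=\beta\ln y_j+O(1)$ | $\log_\beta\ln x$ |

## III. Problem Formulation

### A. The Buffer Problem

Let $\mathrm{Adm}(T)$ and $\mathrm{Blk}(T)$ count the admitted and blocked visitors up to time $T$. The *throughput* and *blocking rate* of a policy, per variable server, are
$$\liminf_{T\to\infty}\frac{\mathbb E\,\mathrm{Adm}(T)}{NT}\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{Blk}(T)}{NT}.$$
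The capacity is $\lambda_{\max}=\min\{1,\Lambda/N\}$. Let $K^*(\lambda,\varepsilon)$ be the least $K$ for which some policy has throughput at least $\lambda$ and blocking rate at most $\varepsilon$.

A platform with sensors never needs to send anyone to a full server. The growth of $K^*$ as $\varepsilon\to0$ is therefore entirely the cost of relying on reports.

### B. The Peak-Queue Problem

In the *many-server setting*, arrivals are Poisson of rate $\lambda N$ with $\lambda\in(0,1)$ fixed, $K=\infty$, and there is no reliable server. Every customer must join one of the $N$ queues. We study
$$Q_N^{\max}(t)=\max_i\ \sup_{t\le s\le t+N}Q_i(s).$$

## IV. Fundamental Limits and Threshold Policies

### A. A Limit on Every Policy

Suppose customer $n$ is admitted. Consider the run in which $S_n$ is replaced by $\infty$, while the seed, the arrival times and all other service times are unchanged. Let $\tau_n+t_{n,j}$ be the time of the $j$th subsequent visit to its server in that run. Set $t_{n,0}=0$, and $t_{n,j}=\infty$ if there is no such visit. The admission event and the $t_{n,j}$ do not depend on $S_n$.

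Let $\mathcal G_s$ be generated by the seed, the arrivals up to time $s$, and their service times.

**Lemma 1.** For each $\lambda\in(0,1)$ there is an integer $C_1=C_1(F,\lambda)\ge0$ with the following property. Take any $N$, any $K\le\infty$, any policy, $m\ge1$, $s\ge0$ and $h\ge y_{m+C_1}$. Given $\mathcal G_s$, the expected number of customers admitted in $(s,s+h]$ with $t_{n,m}>y_{m+C_1}$ is at most $\lambda Nh/2$.

Appendix A contains the proof. Intuitively, a fraction $\bar F(x)$ of customers stall their server for time $x$. After seeing such a stall, the platform can afford to stay away only for time of order $\Phi(x)$. Its next visit adds a customer, and the argument repeats. A similar balance between survival probability and the next inspection gap appears in the checking problem of Barlow, Hunter and Proschan [13].

### B. Iterated-Tail Thresholds

Let $x_j=2^jy_j$ and $Y(s)=\min\{x_j:x_j\ge s\}$.

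**Definition 2 (Iterated-tail thresholds).** Given $a\ge0$ and an integer $B\ge1$, put
$$A(k)=\begin{cases}a,&k\le B,\\ a+x_{k-B-1},&k>B.\end{cases}$$
A server with last report $k$ is *closed* while its AoI is less than $A(k)$. Otherwise, or if it has never been visited, it is *open*.

Report-dependent AoI thresholds appear in [1], [6], and temporarily closed servers in [12]. What matters here is the growth rate of $A$.

**Lemma 2.** (i) $\mathbb EY(S)<\infty$.

(ii) Suppose a server is visited only when open. In any busy period whose service times are all at most $x_j$, its queue length is at most $B+1+j$. Consequently, if $\hat S$ bounds the service times of a busy period, every closure starting in it lasts at most $a+Y(\hat S)$.

Appendix B contains the proof. By (i), the closures caused by a customer have finite mean length. Raising $B$ will then make their cost as small as we wish.

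### C. The Optimal Buffer

**Theorem 1.** Fix $N$, the arrival process and $\lambda\in(0,\lambda_{\max})$. There are constants $B$ and $C$ such that, for all $\varepsilon\in(0,1)$,
$$L(1/\varepsilon)-C\ \le\ K^*(\lambda,\varepsilon)\ \le\ L(1/\varepsilon)+B.$$
The constant $C$ depends only on $F$ and $\lambda$. Both targets can be met with every buffer $K\ge L(1/\varepsilon)+B$.

The theorem also locates the buffer size at which reports can replace sensors. Suppose each admission gains $1$ over the reliable server, each blocking costs $c$, and waiting is free. Let $W(K,c)$ be the supremum over policies of
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Adm}(T)-c\,\mathrm{Blk}(T)]}{NT}.$$

**Corollary 1.** Fix $N$ and the arrival process, and let $c\to\infty$ with $K=K(c)$. If $K-L(c)\to+\infty$, then $W(K,c)\to\lambda_{\max}$. If $K-L(c)\to-\infty$, then $W(K,c)\to0$.

Appendix C proves both statements. With sensors, even $K=0$ gives positive welfare independent of $c$. Thus, for geometric service, reports recover almost all of the sensors' welfare well above $K=\log^*c$, and almost none well below it.

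### D. The Optimal Peak Queue

**Definition 3 (Open-server policy).** Fix $a\in(1,1/\lambda)$ and $B$. Choose one of the $N$ servers uniformly at random as the *spare*, and call the others *regular*. Send each arrival to a uniformly chosen open regular server. If there is none, send it to the spare.

**Theorem 2.** In the many-server setting, fix $a\in(1,1/\lambda)$ and a sufficiently large $B$, depending only on $F,\lambda,a$. There is a constant $C$ such that the following hold for all large $N$ and all $t\ge0$.

(a) Every policy satisfies $\Pr(Q_N^{\max}(t)<L(N)-C)\le1/N$. If $t\ge\sqrt N$, it also satisfies $\Pr(\max_iQ_i(t)\ge L(N)-C)\ge1/5$.

(b) The open-server policy satisfies $\Pr(Q_N^{\max}(t)>L(N)+C)\le1/N$.

Appendix D contains the proof. The second claim in (a) shows that the lower bound is not an effect of the long window.

For Pareto service the optimum is $\log_\beta\ln N+O(1)$. This is the formula of [9], with the tail index in place of the number of choices. For exponential service it is $\log^*N+O(1)$. That function also arises in parallel balls-into-bins allocation [14], where it counts communication rounds.

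## V. Informational Mechanism Design

We now let customers choose, in the many-server setting with exponential service. A customer who finds $q$ others receives utility $R(q)$. We assume that $R$ is bounded and nonincreasing, with $R(0)>R(1)$. The discounted service utility of [1] has these properties.

### A. The Full-Disclosure Benchmark

Let $\xi_\alpha$ be Poisson with mean $\alpha$. Under the myopic policy of [1], each customer sees every server's pair $(\alpha,k)$ and maximizes
$$g(\alpha,k)=\mathbb E\,R\big((k-\xi_\alpha)^+\big).$$
An unvisited server has $k=0$.

**Proposition 1.** Under the myopic policy with any tie-breaking rule, for each $\eta\in(0,2)$,
$$\sup_{t\ge0}\ \Pr\big(Q_N^{\max}(t)<(2-\eta)\sqrt{\ln N}\big)\to0\qquad(N\to\infty).$$

Appendix E contains the proof. Myopic customers return to a queue of reported length $k$ within time about $k$, because it is then probably empty. One service time of length about $k^2/2$ therefore builds a queue of length $k$.

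### B. Recommendations without Payments

We use the notion of obedient signalling familiar from information design in queues [15].

**Definition 4 (Obedience).** The platform announces its policy but hides its seed and the reports. Each customer is shown only a recommended server. The customer holds *long-run beliefs*: it regards its arrival time as uniform on $[0,T]$ and assumes that all others obey. The policy is *strictly obedient* if, for all large $T$ and given any recommendation, the recommended server has strictly higher expected utility than every other server.

**Theorem 3.** In the many-server setting with exponential service, choose
$$\frac{\ln(1/\lambda)}{1-\lambda}<a<\frac1\lambda,$$
and choose $B$ as in Theorem 2. For each $R$ as above and all large $N$, the open-server policy is strictly obedient. Selfish customers with long-run beliefs therefore attain peak queue $\log^*N+O(1)$, in the sense of Theorem 2, without payments.

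Appendix F contains the proof. The interval for $a$ is nonempty and lies in $(1,1/\lambda)$, because $1-\lambda<\ln(1/\lambda)<(1-\lambda)/\lambda$. The policy does not depend on $R$.

The negative result for informational mechanisms in [1, Lemma 4] rests on a worst case with one variable server. Here a customer who deviates must pick blindly among many servers, and the proof shows that this is worse than obeying.

## VI. Numerical Example

The effect is visible with very small buffers. Take the slotted model of [1] with $N=1$, $K=3$ and geometric service that completes with probability $1/2$ per slot. Under fixed thresholds, successive reports form a Markov chain on $\{1,2,3,4\}$. From report $k$, the next report is $\min\{(k-\xi)^++1,4\}$, where $\xi$ is Binomial$(A(k),1/2)$.

| Thresholds $A(1),\dots,A(4)$ in slots | Stationary weights | Utilization | Fraction of visitors blocked |
|---|---|---|---|
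| $3,3,3,3$ (reports ignored) | $72,\ 17,\ 4,\ 1$ | $\approx0.666$ | $1/752$ |
| $2,5,20,10^7$ | $\approx1,\ 0.2963,\ 0.00926,\ 8.83\times10^{-9}$ | $\approx0.695$ | less than $2^{-10^7}$ |

The last threshold in the second row is triggered so rarely that it accounts for under $2.5\%$ of the time.

## VII. Conclusions

When every observation of a queue adds a customer to it, the tail depth $L$ determines both the optimal buffer and the optimal peak queue up to an additive constant. This holds for identical FCFS servers under Assumption 1, at fixed load below capacity. With many exponential servers, recommendations alone attain the optimal peak, while full disclosure to myopic customers does not.

We have not optimized the additive constants or determined their growth near capacity. Proposition 1 is only a lower bound, and obedience is proved only for exponential service.

## Appendix A: Proof of Lemma 1

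Put $H=8/\lambda$ and define
$$z_0=0,\qquad d_j=H2^j\Phi(z_j),\qquad z_{j+1}=z_j+d_j.$$

*Step 1: $z_j\le y_{j+C_1}$.* Let $b=1/(\gamma-1)$ and $u_j=(2^{j+b+1}HC_0)^b\ge1$. Since $y_j$ grows doubly exponentially, we can choose $C_1$ with $y_{j+C_1}\ge u_j$ for all $j$. We show by induction that $z_j\le y_{j+C_1}/u_j$, which is clear for $j=0$. Using $z_j\le\Phi(z_j)$, monotonicity of $\Phi$, and (1),
$$z_{j+1}\le2^{j+1}H\,\Phi(y_{j+C_1}/u_j)\le2^{j+1}HC_0u_j^{-\gamma}\,y_{j+C_1+1}=y_{j+C_1+1}/u_{j+1}.$$

*Step 2: counting long gaps.* Call a customer $n$ admitted in $(s,s+h]$ *$j$-late* if $t_{n,j}\le z_j$ and $t_{n,j+1}>z_{j+1}$. By Step 1, each customer counted in the lemma is $j$-late for some $j<m$.

Suppose $n$ is $j$-late and $S_n>z_j$. In the true run, $n$ is still present at time $\tau_n+t_{n,j}$. Hence the true and modified runs give the same reports up to that time. They continue to give the same reports and decisions until this server is next visited. So, in the true run, the $j$th visit after $n$ occurs in $(s,s+h+z_j]$, and the server then receives no visit for more than $d_j$ time units. For $j=0$ this visit is that of $n$ itself.

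For fixed $j$, different customers give different such visits. At one server these visits are more than $d_j$ apart. Since $z_{j+1}\le h$, their number per server is at most
$$\frac{h+z_j}{d_j}+1=\frac{h+z_{j+1}}{d_j}\le\frac{2h}{d_j}.$$
For a customer arriving after $s$, the variable $S_n$ is independent of $\mathcal G_s$ and of being $j$-late, jointly. Therefore
$$\bar F(z_j)\,\mathbb E[\#\{j\text{-late customers}\}\mid\mathcal G_s]\le2Nh/d_j.$$
The conditional expectation is thus at most $2Nh/(H2^j)$. Summing over $j$ gives $4Nh/H=\lambda Nh/2$. ∎

## Appendix B: Proof of Lemma 2

(i) By (1), $\bar F(x_j)\le C_02^{-\gamma j}/y_{j+1}$. Hence
$$\mathbb EY(S)\le x_0+\sum_{j\ge0}x_{j+1}\bar F(x_j)\le x_0+2C_0\sum_{j\ge0}2^{-(\gamma-1)j}<\infty.$$

(ii) Let $\ell=B+1+j$, and suppose the queue first exceeds $\ell$ in this busy period at time $v$. The visitor at $v$ finds $\ell$ customers. The preceding visit, at time $v'$, belongs to the same busy period and left at least $\ell$ customers, hence exactly $\ell$. So there is no departure in $(v',v]$, and $v-v'\ge A(\ell)\ge x_j$. The customer in service then has service time greater than $x_j$, a contradiction. The last claim follows by taking $x_j=Y(\hat S)$. ∎

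## Appendix C: Proofs of Theorem 1 and Corollary 1

*Lower bound.* Take a policy with throughput at least $\lambda$ and blocking rate at most $\varepsilon$. Let $m=K+1$ and $z=y_{m+C_1}$. By Lemma 1 and independence, for $T\ge z$ the expected number of customers admitted by time $T$ with $t_{n,m}\le z<S_n$ is at least
$$\big(\mathbb E\,\mathrm{Adm}(T)-\lambda NT/2\big)\bar F(z).$$
Each such customer is still present at the next $K+1$ visits to its server. By FCFS, none of those visitors can complete service first, so at least one is blocked by time $T+z$. A blocked visit is counted in this way for at most $K+1$ customers. Letting $T\to\infty$ gives
$$\varepsilon\ge\frac{\lambda}{2(K+1)\,y_{K+C_1+2}}.$$
Since $y_j\ge2^{j+1}$, there is $C'=C'(F,\lambda)\ge C_1+2$ with $2(K+1)/\lambda\le y_{K+C'}$ for all $K$. Then $1/\varepsilon\le y_{K+C'}^2$, and (2) gives $L(1/\varepsilon)\le K+C'+\lceil\log_r2\rceil$.

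*Upper bound.* Fix $\lambda'\in(\lambda,\lambda_{\max})$. Independently make each arrival a *candidate* for at most one server, choosing each with probability $\lambda'/\Lambda$. Use Definition 2 with $a=0$. A candidate visits its server if that server is open. All other customers use the reliable server.

Let $K\ge B+L(1/\varepsilon)$. A blocked visitor closes the server for time $x_{K-B}\ge1/\varepsilon$, so the blocking rate is at most $\varepsilon$.

For throughput, compare one server with a reference FCFS queue that admits all its candidates, with the same service times. The reference is a GI/G/1 queue of load $\lambda'<1$. Let $\nu$ be the number of customers in one of its busy periods, and $\hat S$ their largest service time. Then $\mathbb E\nu<\infty$, and Wald's identity with Lemma 2(i) gives
$$\mathbb EY(\hat S)\le\mathbb E\nu\cdot\mathbb EY(S)<\infty.\tag{3}$$

Removing customers from a FCFS queue delays nobody. So the customers present in the true queue are always among those present in the reference queue. In particular, a report above $B$ can occur only in a reference busy period with $\nu>B$. By Lemma 2(ii), every candidate who is not admitted arrives during such a period, or within time $Y(\hat S)$ of its end.

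For either arrival model, the expected number of candidates in a closed interval of length $y$ beginning at the end of a busy period is at most $1+y$, given that busy period. The expected number of unadmitted candidates charged to one reference busy period is therefore at most
$$\delta_B=\mathbb E\big[(\nu+1+Y(\hat S))\mathbf 1\{\nu>B\}\big].$$
Each busy period is started by a candidate and is independent of its starting time. Hence the throughput is at least $\lambda'(1-\delta_B)$. By (3), $\delta_B\to0$ as $B\to\infty$. A large $B$, independent of $\varepsilon$ and $K$, gives throughput at least $\lambda$. ∎

*Corollary 1.* Every policy has $\limsup_T\mathbb E\,\mathrm{Adm}(T)/(NT)\le\lambda_{\max}$, so $0\le W\le\lambda_{\max}$. Fix $\lambda\in(0,\lambda_{\max})$. If $K-L(c)\to+\infty$, then (2) and Theorem 1 with $\varepsilon=c^{-2}$ give $W\ge\lambda-1/c$ eventually. Conversely, if $W>\lambda$, some policy has throughput at least $\lambda$ and blocking rate at most $1/c$. This forces $K\ge L(c)-C$. As $\lambda$ is arbitrary, both claims follow. ∎

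## Appendix D: Proof of Theorem 2

### Part (a)

Let $m=L(\sqrt N)-C_1-3$, which is positive for large $N$. By (2), $m\ge L(N)-O(1)$. Put $h=y_{m+C_1}$ and $p=\bar F(2h)$. Since $2h\le y_{m+C_1+1}$ and $y_{m+C_1+2}<\sqrt N$, we have $2h<\sqrt N$ and $p>N^{-1/2}$.

Fix $s\ge0$ and condition on $\mathcal G_s$. Let $X'$ count the arrivals in $(s,s+h]$ with $S_n>2h$. Let $X\le X'$ count those among them with $t_{n,m}\le h$. Then $X'$ is Poisson with mean $\zeta=\lambda Nhp$, and $\zeta\ge4$ for large $N$. All arrivals are admitted, so Lemma 1 and independence give $\mathbb E[X\mid\mathcal G_s]\ge\zeta/2$. By Cauchy–Schwarz,
$$\Pr(X>0\mid\mathcal G_s)\ge\frac{(\zeta/2)^2}{\zeta^2+\zeta}\ge\frac15.$$
A customer counted by $X$ is present at time $s+2h$, with at least $m$ customers behind it. Thus
$$\Pr\big(\max_iQ_i(s+2h)>m\mid\mathcal G_s\big)\ge1/5.$$
Taking $s=t-2h$ proves the second claim. The event in this display is $\mathcal G_{s+2h}$-measurable. Applying the bound successively at $s=t,t+2h,\dots$ gives $\Pr(Q_N^{\max}(t)\le m)\le(4/5)^{\lfloor\sqrt N\rfloor}$, which proves the first claim.

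### Part (b)

We use two standard facts.

- **(G)** [16, Ch. 3] Suppose a random walk has i.i.d. increments of positive mean whose negative part has a finite $q$th moment, $q\ge1$. Then its first passage time above zero has a finite $q$th moment.
- **(L)** [17, Ch. 2] A single-server queue with stationary ergodic input of load $\varrho<1$ has a finite stationary workload, which is positive with probability $\varrho$.

*Step 1: construction.* Give each arrival $n$ independent copies $S_n',S_{n,1},S_{n,2},\dots$ of $S$. If $n$ goes to the spare, it uses $S_n'$. If $n$ starts a busy period at a regular server, the $i$th customer of that period uses $S_{n,i}$. Each customer receives a previously unused copy, selected using only the past, so the system has the correct law.

For every arrival $n$, define
$$\nu_n=\min\{i\ge1:S_{n,1}+\dots+S_{n,i}\le ia\},\qquad \hat S_n=\max_{i\le\nu_n}S_{n,i},$$
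$$D_n=a+\big(a\nu_n+Y(\hat S_n)\big)\mathbf 1\{\nu_n>B\}.$$
These are i.i.d. marks of the Poisson arrivals. For comparison purposes, extend the marked process to negative times.

Since $a>1$, (G) applied to the increments $a-S$ gives $\mathbb E\nu^r<\infty$. Wald's identity gives $\mathbb EY(\hat S)<\infty$, as in (3). Hence $\mathbb ED\to a$ as $B\to\infty$. Choose $B$ so that $\lambda\,\mathbb ED<1$.

Visits to a regular server are at least $a$ apart. A busy period started by $n$ therefore has at most $\nu_n$ customers and length at most $a\nu_n$.

*Step 2: closed servers.* Consider a regular server that is closed at time $s$, before any arrival at $s$ is routed. If its last report is at most $B$, associate it with its last visitor. Otherwise, associate it with the customer who started the busy period containing that report. By Step 1 and Lemma 2(ii), in either case the associated customer satisfies $\tau_n<s<\tau_n+D_n$.

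Distinct servers have distinct associated customers. The number of closed regular servers is thus at most
$$Z(s)=\#\{n:\tau_n<s<\tau_n+D_n\}.$$
This variable is Poisson with mean $\lambda N\,\mathbb ED$. A Chernoff bound gives $\kappa>0$ such that, for large $N$,
$$\Pr(Z(s)\ge N-1)\le e^{-\kappa N}.\tag{4}$$

*Step 3: the spare.* Only arrivals with $Z(\tau_n)\ge N-1$ can go to the spare. With their marks $S_n'$, these arrivals form a stationary ergodic input. Since $Z(s)$ depends only on earlier arrivals, (4) bounds the rate and the load of this input by $\lambda Ne^{-\kappa N}$. The stationary workload fed by all of them dominates the spare's workload. By (L), the spare is occupied at some time in $[t,t+N]$ with probability at most $\lambda N(N+1)e^{-\kappa N}$.

*Step 4: regular servers.* Suppose a regular queue exceeds $B+1+j$ during $[t,t+N]$. By Lemma 2(ii), there is an arrival $n$ with $\hat S_n>x_j$ whose interval $[\tau_n,\tau_n+a\nu_n]$ meets the window. Wald's identity gives $\Pr(\hat S>x_j)\le\mathbb E\nu\,\bar F(x_j)\le\mathbb E\nu/x_j$. By Hölder's inequality, the expected number of such arrivals is
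$$\lambda N\,\mathbb E\big[(N+a\nu)\mathbf 1\{\hat S>x_j\}\big]\le\lambda N\big(N+a\|\nu\|_r\big)\Big(\frac{\mathbb E\nu}{x_j}\Big)^{1-1/r}.$$
For $j=L(N^{4r/(r-1)})$ this is $O(N^{-2})$, and $j\le L(N)+O(1)$ by (2). Together with Step 3, this proves (b). ∎

## Appendix E: Proof of Proposition 1

Put $f=R(0)-R$ and $\phi(\alpha,k)=\mathbb Ef((k-\xi_\alpha)^+)$. Myopic customers minimize $\phi$, which is nonincreasing in $\alpha$ and nondecreasing in $k$. Let $w=4/\lambda$ and $\theta=\phi(w,1)=f(1)e^{-w}>0$.

We have $\phi(\alpha,k)\le\|f\|_\infty\Pr(\xi_\alpha<k)$. By Chebyshev's inequality there is a constant $C$ such that $\phi(\alpha,k)<\theta$ whenever $k\ge1$ and $\alpha\ge k+C\sqrt k$. Define
$$b(k)=k+C\sqrt k+w,\qquad \ell=\lceil(2-\eta)\sqrt{\ln N}\rceil,\qquad x=\sum_{k=1}^{\ell}b(k).$$
Then $x=(1+o(1))\ell^2/2$, so $N^2e^{-x}\to\infty$ and $x\le N/4$ for large $N$. Each of the following events has probability tending to $1$, uniformly in $t$.

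1. Every interval of length $w$ in $[t,t+N]$ contains more than $N$ arrivals. Indeed, it contains one of $O(N)$ grid cells of length $w/2$, each with a Poisson$(2N)$ count.
2. Some customer arriving in $(t,t+N/2]$ has service time greater than $x$. The number of these is Poisson with mean $\lambda N^2e^{-x}/2$.
3. No customer arriving in $(t,t+N/2]$ finds fewer than $\ell$ others and yet waits longer than $N/4$. By memorylessness, the expected number of these is at most $N^2\Pr(\xi_{N/4}<\ell)$.

On the first event, a report $k$ at time $v$ is followed by another visit within time $b(k)$, provided $[v,v+b(k)]$ lies in the window. Otherwise this server would have $\phi<\theta$ throughout the last $w$ time units of that interval. Two arrivals in those $w$ units choose the same server. The later one chooses a server of age at most $w$ and report at least $1$, which has $\phi\ge\theta$. This contradicts myopic choice.

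Now suppose all three events hold and $Q_N^{\max}(t)<\ell$. The customer in the second event starts service at some time $v\le t+3N/4$, and its server has no departure in $(v,v+x]$. The server's last report at time $v$ was made inside the window and is below $\ell$. So it is visited again by time $v+b(\ell)$.

From that visit until $v+x$, its reports strictly increase, and each report $k<\ell$ is followed by another within time $b(k)$. By the definition of $x$, some report reaches $\ell$ by time $v+x$. This is a contradiction. ∎

## Appendix F: Proof of Theorem 3

The choice of $a$ gives $e^{-a(1-\lambda)}<\lambda$. By continuity there is $\sigma\in(0,\lambda)$ with $\mathbb E\sigma^{\xi_a}=e^{-a(1-\sigma)}\le\sigma$. Let $U_k$ be the expected number of visits to regular servers in $[0,T]$ that find at least $k$ customers.

*Step 1: $U_{k+1}\le\sigma U_k$.* Represent each server's potential completions by a unit-rate Poisson clock. Suppose a visitor to a regular server finds $q$ customers. The number $\xi$ of ticks in the next $a$ time units is Poisson$(a)$ and independent of the past. The next visitor finds at most $(q+1-\xi)^+$ customers. Since each server's first visitor finds it empty,
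$$U_\ell\le\mathbb E\,U_{\ell-1+\xi_a}\qquad(\ell\ge1).$$
Fix $k\ge0$ and put $w_\ell=U_\ell-\sigma^{\ell-k}U_k$ for $\ell\ge k$. Then $w_k=0$, $w_\ell\to0$ as $\ell\to\infty$, and $w_\ell\le\mathbb Ew_{\ell-1+\xi_a}$ for $\ell>k$. If $w$ had a positive maximum, its smallest maximizer would violate this inequality, because $\Pr(\xi_a=0)>0$. Hence $w_{k+1}\le0$.

*Step 2: the recommended server.* Let $Q^{\rm rec}$ be the queue length at the server recommended to a customer arriving uniformly in $[0,T]$. Let $\delta$ be the probability that this is the spare. By (4), $\delta\le e^{-\kappa N}$. Put $u_k=U_k/(\lambda NT)$. Poisson arrivals see time averages, so $u_0=1-\delta$ and
$$\Pr(Q^{\rm rec}\ge k)\le u_k+\delta\le\sigma u_{k-1}+\delta\qquad(k\ge1).\tag{5}$$

*Step 3: a uniform server.* Let $Q^{\rm unif}$ be the queue length at a uniformly chosen server at the same time. For $k\ge1$, consider the sum of $(Q_i-k+1)^+$ over regular servers. It increases by one when a visitor finds at least $k-1$ customers. It decreases by one at a rate equal to the number of regular servers with $Q_i\ge k$.

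By Step 1 of Appendix D(b), its value at time $T$ is at most $\sum_n\nu_n\mathbf 1\{\tau_n\le T\le\tau_n+a\nu_n\}$. This bound has mean $\lambda Na\,\mathbb E\nu^2$, which is finite by (G). Balancing expected increases and decreases, and dividing by $NT$, gives
$$\Pr(Q^{\rm unif}\ge k)\ge\lambda u_{k-1}-\lambda a\,\mathbb E\nu^2/T.\tag{6}$$

*Step 4: comparison.* Let $\Delta_k=R(k-1)-R(k)\ge0$ and $\Delta=\sum_{k\ge1}\Delta_k<\infty$. By (5) and (6),
$$\begin{aligned}\mathbb ER(Q^{\rm rec})-\mathbb ER(Q^{\rm unif})&=\sum_{k\ge1}\Delta_k\big[\Pr(Q^{\rm unif}\ge k)-\Pr(Q^{\rm rec}\ge k)\big]\\&\ge\Delta_1(\lambda-\sigma)(1-\delta)-\Delta\big(\delta+\lambda a\,\mathbb E\nu^2/T\big).\end{aligned}$$
This is positive for all large $N$ and $T$.

The spare is chosen uniformly and kept secret. Hence the joint law of the recommendation and the queue lengths is invariant under relabelling the servers. Given any recommendation, obeying has expected utility $\mathbb ER(Q^{\rm rec})$, and all other servers have one common expected utility $R'$. Since
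$$\mathbb ER(Q^{\rm unif})=\tfrac1N\,\mathbb ER(Q^{\rm rec})+\tfrac{N-1}N\,R',$$
we conclude that $\mathbb ER(Q^{\rm rec})>R'$. ∎
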